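# A Direct Proof of the Step Size Threshold for Asynchronous Pipeline Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous pipeline parallel training updates a model with delayed gradients, and the delay limits the step size. The theory behind PipeMare (Yang et al., 2019) rests on an exact form of this limit: on a quadratic with curvature $\lambda$ and delay $\tau$, the threshold is $\frac{2}{\lambda}\sin\frac{\pi}{4\tau+2}$. The standard proofs either follow the characteristic roots as the step size varies or invoke a general root location theorem. We give a half-page proof that does neither. One direction is a single equation in polar form. The other evaluates the characteristic polynomial and its derivative at a single point. The same one-point test proves PipeMare's bounds for delay discrepancy and for momentum, improving a constant in each by a factor of $2$.

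## 1 Introduction

A pipeline that never stalls and keeps one copy of its weights must compute gradients from stale values. Yang et al. [12] study this effect on a quadratic objective, where stability is decided by the roots of

$$p(\omega)=\omega^{\tau+1}-\omega^{\tau}+\alpha\lambda. \tag{1}$$

Their main theoretical result (Lemma 1 there and here) identifies exactly the step sizes $\alpha$ for which all roots lie in the unit disk. It is the basis of their learning rate schedule.

Their proof finds every step size at which a root meets the unit circle. It then counts these meetings to show that a root which has left the disk cannot return. This produces much more information than the statement requires, so we ask: *can the threshold be proved without following the roots at all?* It can, and the paper is organized as follows.

- In Section 2, we recall the model and fix notation.
- In Section 3, we state the results and the two techniques that prove them.
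- In Section 4, we compare the argument with earlier ones.

The complete proof of the main result is Appendix A.1, which can be read on its own.

### 1.1 Related Work

**Root tracking.** The threshold is due to Levin and May [7], and is usually written $0<\alpha\lambda<2\cos\frac{\tau\pi}{2\tau+1}$. Kuruklis [6] extended it to a trinomial with two free coefficients, and Papanicolaou [9] gave a shorter treatment of that extension. These are the closest earlier works. They locate the parameters at which a root lies on the unit circle and use the dependence of the roots on the parameters. (This description rests on memory and later accounts, not on a line-by-line comparison.) The threshold reappears in machine learning in [12] and in Giladi et al. [3].

**General root location theorems.** Čermák and Jánský [10] treat real trinomials by Schur–Cohn degree reduction. Barrera, Barrera and Navarrete [1, Corollary 1.16] obtain the threshold from Bohl's theorem [2], which counts the roots of a trinomial in a disk. Gürbüzbalaban et al. [4] use Schur–Cohn criteria in their study of delayed momentum methods.

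**Borrowed ideas.** Both of our tools are classical. The first is a discrete version of the textbook treatment of $z+ae^{-\tau z}=0$ by real and imaginary parts (see Hayes [5] for that equation). The second is the logarithmic derivative identity behind the Gauss–Lucas theorem [8], used on the unit circle as in Turán [11]. Our contribution is the way they are applied, chiefly the observation that one evaluation settles every step size above the threshold. We are not aware of an earlier proof along these lines.

## 2 Preliminaries

**Delay.** Fix an integer $\tau\ge0$ and a curvature $\lambda>0$. On the objective $\lambda w^2/2$, SGD with delay $\tau$, step size $\alpha$ and gradient noise $\eta_t$ is

$$w_{t+1}=w_t-\alpha\lambda w_{t-\tau}+\alpha\eta_t .$$

Its characteristic polynomial is (1).

**Delay discrepancy.** Suppose the forward and backward passes have different delays $\tau=\tau_{\rm fwd}>\tau_{\rm bkwd}\ge0$. The model of [12] then has a sensitivity parameter $\Delta$ and reads

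$$w_{t+1}=w_t-\alpha(\lambda+\Delta)w_{t-\tau_{\rm fwd}}+\alpha\Delta w_{t-\tau_{\rm bkwd}}+\alpha\eta_t .$$

With $d=\tau_{\rm fwd}-\tau_{\rm bkwd}$, its characteristic polynomial is

$$p(\omega)+\alpha\Delta\,(1-\omega^{d}). \tag{2}$$

**Notation.** Throughout,

$$a=\alpha\lambda,\qquad \varphi=\frac{\pi}{4\tau+2},\qquad \zeta=e^{2i\varphi}.$$

## 3 The Step Size Threshold

**Lemma 1.** *Let $\alpha$ be real. Every root of (1) satisfies $|\omega|\le1$ if and only if*

$$0\le\alpha\le\frac{2}{\lambda}\sin\left(\frac{\pi}{4\tau+2}\right).$$

*Every root satisfies $|\omega|<1$ if and only if both inequalities are strict.*

The first sentence is Lemma 1 of [12], whose weak inequalities correspond to the closed disk. The second is the form given by Levin and May. We use one technique for each direction.

### 3.1 Half-angle form (T1)

**The problem.** Below the threshold, we must exclude roots from the whole region $|\omega|\ge1$. Solving $p(\omega)=0$ on the circle alone leaves the rest of the region to a continuity argument.

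**The technique.** We keep the modulus of the root in the calculation.

**T1:** *Write a root as $\omega=re^{2i\theta}$ and divide the equation $p(\omega)=0$ by $\omega^{\tau}e^{i\theta}$.*

When $r\ge1$, the real part of the resulting equation bounds the angle from below. The imaginary part turns this into a lower bound on the step size.

### 3.2 One-point test (T2)

**The problem.** Above the threshold, we must produce a root outside the disk for every step size. Knowing that a root crosses the circle at the threshold is not enough, since it might cross back.

**The technique.** Let $q$ be a nonconstant polynomial with roots $\omega_j$, listed with multiplicity. If $|u|=1$ and $q(u)\ne0$, the product rule gives

$$\frac{u\,q'(u)}{q(u)}=\sum_j\frac{1}{1-\omega_j/u}.$$

If the left side has real part at most $0$, then so does some term on the right. The real parts of $z$ and $1/z$ have the same sign, so $\operatorname{Re}(\omega_j/u)\ge1$ for that term. Since $\omega_j\ne u$, this forces $|\omega_j|>1$. We have proved the following test.

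**T2:** *If $|u|=1$, $q(u)\ne0$ and $\operatorname{Re}\big(u\,q'(u)\,\overline{q(u)}\big)\le0$, then $q$ has a root of modulus greater than $1$.*

For Lemma 1 we take $u=\zeta$. The two points $u=1$ and $u=\zeta$ also handle delay discrepancy.

**Lemma 2.** *Let $\Delta>0$ and $\tau_{\rm fwd}>\tau_{\rm bkwd}\ge0$. The polynomial (2) has a root of modulus greater than $1$ for every*

$$\alpha\ge\min\left(\frac{1}{\Delta(\tau_{\rm fwd}-\tau_{\rm bkwd})},\ \frac{2}{\lambda}\sin\left(\frac{\pi}{4\tau_{\rm fwd}+2}\right)\right).$$

Lemma 2 of [12] has numerator $2$ in the first term, and asserts that some positive $\alpha$ not exceeding the minimum gives a root with $|\omega|\ge1$. It follows by taking equality above. Appendix A.2 gives the corresponding result for momentum.

## 4 Comparison

Table 1 lists what each approach to Lemma 1 has to establish.

| Approach | Required steps |
|---|---|
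| Counting crossings [12] | Find all roots on the circle; analyze $\alpha\to0^+$ and $\alpha\to\infty$; count crossings by the parity of $\tau$; exclude multiple roots; use continuity of roots |
| Directions of crossings | Find the roots on the circle; analyze $\alpha\to0^+$; differentiate the roots to orient each crossing; use continuity of roots |
| General criteria [1, 10] | Prove Bohl's theorem or the Schur–Cohn criterion; specialize it to (1) |
| This paper | Take real and imaginary parts of one equation; evaluate $p$ and $p'$ at one point |

*Table 1: Steps in proofs of the threshold.*

In our proof the step size stays fixed, and multiple roots and the parity of $\tau$ play no role. Beyond trigonometry, it uses only two facts: a polynomial splits into linear factors, and a real polynomial that changes sign has a real root.

## 5 Conclusion

We proved the exact step size threshold for delayed SGD on a quadratic, including both endpoints, by two direct computations. The second computation also gives stronger forms of the discrepancy and momentum bounds of [12], each of which has a separate and longer derivation there.

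## A Supplementary material for Section 3

### A.1 Proof of Lemma 1

Recall that $p(\omega)=\omega^{\tau}(\omega-1)+a$ and $(2\tau+1)\varphi=\pi/2$. If $a<0$, then $p(1)<0$, so $p$ has a real root greater than $1$. If $a=0$, the largest root modulus is exactly $1$. Assume now that $a>0$.

**Up to the threshold.** Suppose $\omega=re^{2i\theta}$ is a root with $r\ge1$. Conjugating if necessary, take $0\le\theta\le\pi/2$. Dividing $p(\omega)=0$ by $\omega^\tau e^{i\theta}$ gives

$$(r-1)\cos\theta+i\,(r+1)\sin\theta=-a\,r^{-\tau}e^{-i(2\tau+1)\theta}.$$

The left side has nonnegative real part, so $\cos\big((2\tau+1)\theta\big)\le0$, and hence $\theta\ge\varphi$. The right side has modulus at most $a$, so the imaginary parts give

$$a\ge(r+1)\sin\theta\ge(r+1)\sin\varphi .$$

Thus a root with $r\ge1$ requires $a\ge2\sin\varphi$, and a root with $r>1$ requires $a>2\sin\varphi$.

**From the threshold on.** For $\zeta=e^{2i\varphi}$ we have $\zeta^{\tau+1}=ie^{i\varphi}$ and $\zeta^{\tau}=ie^{-i\varphi}$. Therefore

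$$p(\zeta)=a-2\sin\varphi,\qquad \zeta p'(\zeta)=-(2\tau+1)\sin\varphi+i\cos\varphi. \tag{3}$$

If $a=2\sin\varphi$, then $\zeta$ is a root on the unit circle. If $a>2\sin\varphi$, then summing over the roots $\omega_j$ with multiplicity,

$$\sum_j\operatorname{Re}\frac{1}{1-\omega_j/\zeta}=\operatorname{Re}\frac{\zeta p'(\zeta)}{p(\zeta)}=-\frac{(2\tau+1)\sin\varphi}{a-2\sin\varphi}<0 .$$

Some term is negative. For that term $\operatorname{Re}(1-\omega_j/\zeta)<0$, so $|\omega_j|>1$. $\blacksquare$

### A.2 An extension to SGD with momentum

With momentum $\beta$ and delay $\tau\ge1$, the characteristic polynomial is

$$q(\omega)=\omega^{\tau+1}-(1+\beta)\omega^{\tau}+\beta\omega^{\tau-1}+a .$$

**Lemma 3.** *Let $\tau\ge1$ and $0<\beta\le1$. Then $q$ has a root of modulus greater than $1$ for every $\alpha\ge\frac{2}{\lambda}\sin\frac{\pi}{4\tau+2}$.*

This implies Lemma 3 of [12], which gives a root with $|\omega|\ge1$ for some positive $\alpha\le\frac4\lambda\sin\varphi$. For $\tau=0$ that statement is immediate, since the expression $q$ vanishes at $\omega=-1$ when $a=2+2\beta\le4$.

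*Proof.* Put $s=\sin\varphi$ and $t=\sin3\varphi=3s-4s^3$, so the hypothesis reads $a\ge2s$. We have $q(\omega)=(1-\beta/\omega)(\omega^{\tau+1}-\omega^\tau)+a$. By (3),

$$\overline{q(\zeta)}=(a-2s)+2s\beta\zeta .$$

This number is not real, so it is nonzero. Moreover,

$$\operatorname{Re}\big(\zeta q'(\zeta)\overline{q(\zeta)}\big)=(a-2s)\operatorname{Re}\big(\zeta q'(\zeta)\big)+2s\beta\operatorname{Re}\big(\zeta^2q'(\zeta)\big).$$

By T2, it suffices to show that both real parts on the right are negative.

Since $\zeta^{\tau+k}=ie^{i(2k-1)\varphi}$, the real parts of $\zeta^{\tau-1},\zeta^{\tau},\zeta^{\tau+1},\zeta^{\tau+2}$ are $t,s,-s,-t$. Using $t\le3s$ and $0<\beta\le1$,

$$
\begin{aligned}
\operatorname{Re}\big(\zeta q'(\zeta)\big)&=-(\tau+1)s-(1+\beta)\tau s+\beta(\tau-1)t\\
&\le s\big(\beta(2\tau-3)-(2\tau+1)\big)<0,\\[4pt]
\operatorname{Re}\big(\zeta^2q'(\zeta)\big)&=-(\tau+1)t+(1+\beta)\tau s+\beta(\tau-1)s\\
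&\le-(\tau+1)t+(3\tau-1)s=4s\big((\tau+1)s^2-1\big)<0 .
\end{aligned}
$$

The last inequality holds because $s<\varphi<2/(2\tau+1)$ and $4(\tau+1)<(2\tau+1)^2$ for $\tau\ge1$. $\blacksquare$

### A.3 Proof of Lemma 2

Put $\delta=\alpha\Delta>0$ and $q(\omega)=p(\omega)+\delta(1-\omega^d)$, where $1\le d\le\tau=\tau_{\rm fwd}$.

If $\delta d\ge1$, then $q(1)=a>0$ and $q'(1)=1-\delta d\le0$. So T2 applies at $u=1$.

If $\delta d<1$, the hypothesis on $\alpha$ gives $a\ge2\sin\varphi$. Let $\psi=2d\varphi$. Then $0<\psi\le\pi/2-\varphi$, so $0<\cos\psi<1$ and $0<\sin\psi\le\cos\varphi$. By (3),

$$
\begin{aligned}
q(\zeta)&=\big[a-2\sin\varphi+\delta(1-\cos\psi)\big]-i\big[\delta\sin\psi\big],\\
\zeta q'(\zeta)&=-\big[(2\tau+1)\sin\varphi+\delta d\cos\psi\big]+i\big[\cos\varphi-\delta d\sin\psi\big].
\end{aligned}
$$

All four brackets are positive. Hence $q(\zeta)\ne0$ and $\operatorname{Re}\big(\zeta q'(\zeta)\overline{q(\zeta)}\big)<0$, so T2 applies at $u=\zeta$. $\blacksquare$
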